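\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs,microtype,a4wide,enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Inv}{\mathrm{Inv}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}
\def\C{\mathbb{C}}
\def\E{\mathbb{E}}
\def\H{\mathbb{H}}
\def\P{\mathbb{P}}
\def\Q{\mathbb{Q}}
\def\R{\mathbb{R}}
\def\W{\mathbb{W}}
\def\X{\mathbb{X}}
\def\Cc{\mathcal{C}}
\def\Dc{\mathcal{D}}
\def\Fc{\mathcal{F}}
\def\Kc{\mathcal{K}}
\def\Mc{\mathcal{M}}
\def\Oc{\mathcal{O}}
\def\Sc{\mathcal{S}}
\def\Zc{\mathcal{Z}}
\def\Gs{\mathscr{G}}
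\def\sA{\mathsf{A}}
\def\sB{\mathsf{B}}
\def\sT{\mathsf{T}}
\def\sa{\mathsf{a}}
\def\ii{\mathrm{i}}
\def\dd{\mathrm{d}}

\title{\Large\bf Stabilizability of switched stochastic master equations:\\
rank tests and undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when a finite-dimensional quantum system can be driven almost surely to a target subspace by switching among finitely many jump-diffusion stochastic master equations. Suppose that no detector click can lower the rank of a full-rank state, as is the case for homodyne detection and for counters with dark counts. We prove that stabilization with finitely many switches is then possible if and only if an explicit rank condition holds. A second condition characterizes the stabilization of a pure state with a minimum dwell time. Both can be checked in polynomial time. When they hold, a hysteresis test on the measurement record gives exponential convergence, with any prescribed dwell time and without knowledge of the initial state. We also show that none of the restrictions can be dropped. Stabilizability is undecidable for a pure state under unrestricted switching, for a two-dimensional target under a dwell-time constraint, and for a pure state with finitely many switches when the counter is ideal. The same construction shows that approximate reachability is undecidable for Lindblad equations with fixed dissipation and continuous-time Hamiltonian controls.
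\end{abstract}

\section{Introduction}\label{sec:intro}

A continuously monitored quantum system is described by a stochastic master equation (SME), driven by Wiener processes for homodyne detection and by counting processes for photodetection. A basic task of quantum feedback control is to steer its state to a given pure state or subspace; see the review~\cite{LZGD}. For a single time-independent generator, algebraic necessary and sufficient conditions for this are known~\cite{TV08,TV09,BPT}. There are also criteria for unmonitored systems with fast and complete Hamiltonian control~\cite{MEDS}, and for the existence of a stabilizing time-independent generator in a given cone~\cite{WL}.

For feedback switching among prescribed generators, the known conditions are sufficient ones. Mirrahimi and van Handel~\cite{MvH} alternate, with hysteresis, between a control that explores the state space and one that acts near the target. This approach and its developments~\cite{TNA,LAM} rely on a special structure of the measurement, typically a quantum non-demolition (QND) structure. Dissipative switching~\cite{ST,LGT} requires the target to be invariant under all generators, or else their strengths to be adjustable. Liang and Guo~\cite{LG} ask for invariance under one generator only. From a local Lyapunov function for that generator and a descent condition away from the target, they obtain stabilization of jump-diffusion SMEs with almost surely finitely many switches. They leave unknown initial states, model errors and dwell-time constraints for future work.

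These results do not say whether a given family of generators can stabilize a given target at all. For linear systems, the Kalman and Hautus rank tests answer that question. We show that such a test exists for the notion studied in~\cite{LG}, stabilization with finitely many switches, under a mild condition on the counters. For unrestricted switching, no test exists.

Our contributions are the following. We call the counters \emph{regular} if a click cannot lower the rank of a full-rank state. This holds if there are no counters, or if each has dark counts.
\begin{enumerate}
\item \textbf{Rank tests.} For regular counters, Theorem~\ref{thm:finite} characterizes stabilizability of an arbitrary subspace with finitely many switches, and Theorem~\ref{thm:dwell} characterizes stabilizability of a pure state with a dwell time. No QND structure or Lyapunov function is assumed.
\item \textbf{Exponential stabilization.} Whenever a test succeeds, Theorem~\ref{thm:law} provides an exponentially stabilizing law with any prescribed dwell time. It needs neither the initial state nor a state estimate, and it tolerates small model errors that preserve the invariant subspaces it uses.
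\item \textbf{Undecidability.} By Theorem~\ref{thm:undec}, all the other problems in Table~\ref{tab} are undecidable, in fixed dimension and with a target that is invariant under all generators but one. Corollary~\ref{cor:reach} gives the same conclusion for approximate reachability in coherently controlled Lindblad equations.
\end{enumerate}

\begin{table}[h]
\centering
\begin{tabular}{llccc}
\toprule
Counters & Target & Finitely many switches & Dwell time & Unrestricted\\
\midrule
regular & pure state & polynomial time & polynomial time & undecidable\\
regular & subspace & polynomial time & undecidable & undecidable\\
arbitrary & either & undecidable & undecidable & undecidable\\
\bottomrule
\end{tabular}
\caption{Deciding stabilizability (Definition~\ref{def:stab}). The operators and a basis of the target are given as matrices whose entries have rational real and imaginary parts.}\label{tab}
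\end{table}

Several ingredients come from earlier work. The observable space is that of van Handel~\cite{vH}. The role of statistically distinguishable invariant subspaces was identified in discrete time by Amini, Bompais and Pellegrini~\cite{ABP}, who give sufficient conditions for feedback stabilization, and by Benoist, Greggio and Pellegrini~\cite{BGP}. Lemma~\ref{lem:sector} adapts the sectors of~\cite{BGP}, using an ergodic argument in the manner of~\cite{KM}. Our law has the two-phase architecture of~\cite{MvH,LG}, with a cumulative-sum test~\cite{Page} in place of a threshold on the state. Feedback from averaged records was proposed for extremal QND eigenspaces, and studied numerically, in~\cite{FT}.

Undecidability is known for several quantum problems in which a controller composes channels from a finite list~\cite{EMG,BBA,YY,BP}. We borrow the encoding of matrix mortality into channels from~\cite{EMG,YY}, and the restarting of failed runs from quantum automata~\cite{YS}. Those results do not cover continuous time, where a controller may interrupt an operation or superpose several, and where convergence must hold at all intermediate times. For classical linear systems, a continuous-time simulation of matrix products was recently used to prove that uniform stability under arbitrary switching is undecidable~\cite{US}.

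\subsection{Preliminaries: Switched stochastic master equations}

Let $\H=\C^d$ and let $\Sc(\H)$ be the set of density matrices, or states. Write $\Pi_V$ for the orthogonal projection on a subspace $V$, and $[m]:=\{1,\dots,m\}$. A state is \emph{on} $V$ if its support lies in $V$.

Each \emph{mode} $k\in[m]$ has a Hamiltonian $H_k$ and finitely many \emph{noise operators} of three kinds: unmonitored operators $L_{k,\alpha}$, homodyne operators $C_{k,a}$ with $a\in[p]$, and operators $D_{k,b,\beta}$ attached to the counters $b\in[q]$. Set
\begin{gather*}
\Fc_k(\rho):=K_k\rho+\rho K_k^*+\sum_A A\rho A^*,\qquad K_k:=-\ii H_k-\tfrac12\sum_A A^*A,\\
\Cc_{k,a}(\rho):=C_{k,a}\rho+\rho C_{k,a}^*,\qquad
\Dc_{k,b}(\rho):=\sum_\beta D_{k,b,\beta}\,\rho\, D_{k,b,\beta}^*,
\end{gather*}
where $A$ runs over all noise operators of mode $k$. While mode $k$ is active, the state obeys
\begin{multline}\label{eq:sme}
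\dd\rho_t=\Fc_k(\rho_{t-})\dd t+\sum_a\big(\Cc_{k,a}(\rho_{t-})-\Tr[\Cc_{k,a}(\rho_{t-})]\rho_{t-}\big)\dd W^a_t\\
+\sum_b\Big(\frac{\Dc_{k,b}(\rho_{t-})}{\Tr\,\Dc_{k,b}(\rho_{t-})}-\rho_{t-}\Big)\big(\dd N^b_t-\Tr[\Dc_{k,b}(\rho_{t-})]\dd t\big).
\end{multline}
Here $W$ is a Wiener process and $N^b$ has intensity $\Tr\,\Dc_{k,b}(\rho_{t-})$. The \emph{record} consists of the clicks $N$ and the signals $\dd Y^a_t=\Tr[\Cc_{k,a}(\rho_{t-})]\dd t+\dd W^a_t$. The model of~\cite{LG} has one operator of each kind per mode.

\begin{definition}
The counters are \emph{regular} if each $\Dc_{k,b}(I)$ is zero or positive definite.
\end{definition}
An ideal counter, $\Dc(\rho)=D\rho D^*$, is regular when $D$ is zero or invertible. A counter with dark count rate $\theta>0$, $\Dc(\rho)=\eta D\rho D^*+\theta\rho$, is always regular.

We use the standard linear construction of~\eqref{eq:sme}; see~\cite{BH,BPT}. Under a reference measure $\Q$ on the canonical space, $Y$ is a Wiener process and the $N^b$ are independent Poisson processes of rate one. The controller may also toss independent coins. Let $\Gs_t$ be generated by the record and the coins tossed up to time $t$. A \emph{switching law} $u$ is given by stopping times $0=\tau_0\le\tau_1\le\cdots$ tending to infinity and by $\Gs_{\tau_n}$-measurable modes, which are the values of $u$ on $(\tau_n,\tau_{n+1}]$. The equation
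\begin{equation}\label{eq:linear}
\dd\Lambda_t=\Big(\Fc_{u_t}\dd t+\sum_a\Cc_{u_t,a}\dd Y^a_t+\sum_b(\Dc_{u_t,b}-\mathrm{id})(\dd N^b_t-\dd t)\Big)\Lambda_{t-},\qquad \Lambda_0=\mathrm{id},
\end{equation}
defines completely positive maps $\Lambda_t$. The physical measure $\P^u_\rho$ for the initial state $\rho$ has density $\Tr\,\Lambda_t(\rho)$ with respect to $\Q$ on $\Gs_t$. Under this measure, $\rho_t:=\Lambda_t(\rho)/\Tr\,\Lambda_t(\rho)$ solves~\eqref{eq:sme}. Since $\rho_t$ is computed from the record, state feedback is included. We drop the superscript $u$ when the law is clear.

Three consequences will be used repeatedly.
\begin{itemize}
\item \emph{Linearity.} For each bounded real random variable $\xi$ there is a Hermitian matrix $M^u(\xi)$ such that $\E^u_\rho[\xi]=\Tr(M^u(\xi)\rho)$ for all $\rho$. The map $M^u$ is linear and positive, and $M^u(1)=I$.
\item \emph{Markov property.} Given the past at a finite stopping time $\tau$, the future is that of the system started at $\rho_\tau$ under the continuation of $u$.
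\item \emph{Locality.} If two laws coincide up to a stopping time $\tau$, their measures and trajectories coincide on $\{\tau=\infty\}$.
\end{itemize}

Fix a target subspace $\{0\}\ne\H_S\ne\H$. Let $\H_R:=\H_S^\perp$ and $\err(\rho):=\Tr(\Pi_{\H_R}\rho)$. The distance $\|\rho-\Pi_{\H_S}\rho\Pi_{\H_S}\|$ used in~\cite{LG} lies between constant multiples of $\err(\rho)$ and $\sqrt{\err(\rho)}$.

\begin{definition}\label{def:stab}
The subspace $\H_S$ is \emph{stabilizable} if for every $\rho\in\Sc(\H)$ there is a switching law $u$, possibly depending on $\rho$, such that $\err(\rho_t)\to0$ $\P^u_\rho$-almost surely. It is stabilizable
\begin{enumerate}
\item \emph{with finitely many switches} if $u$ can be chosen to switch finitely often, $\P^u_\rho$-almost surely;
\item \emph{with a dwell time} if $u$ can be chosen with consecutive switches at least $\tau$ apart, for some constant $\tau>0$.
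\end{enumerate}
\end{definition}
The definition asks only for convergence. Stability in probability is discussed in Remark~\ref{rem:stability}.

\subsection{Preliminaries: Invariant subspaces and observability}

A subspace $V$ is \emph{$k$-invariant} if $e^{t\Fc_k}$ maps states on $V$ to states on $V$ for all $t\ge0$. By~\cite{TV08}, this holds if and only if $K_k$ and all noise operators of mode $k$ map $V$ into itself. In that case
\[
\Fc_k^*(\Pi_V)=\sum_A\Pi_{V^\perp}A^*\Pi_VA\,\Pi_{V^\perp}\ge0 .
\]
Hence $\Tr(\Pi_V\rho_t)$ is a submartingale as long as the active modes leave $V$ invariant. In particular, a trajectory started on $V$ stays on $V$.

For $\emptyset\neq J\subset[m]$, a subspace is \emph{$J$-invariant} if it is $k$-invariant for all $k\in J$. Let $\Inv_J(V)$ be the largest $J$-invariant subspace of $V$. The \emph{observable space} $\Oc_J$ is the smallest real space of Hermitian matrices that contains $I$ and is invariant under all $\Fc_k^*$, $\Cc_{k,a}^*$ and $\Dc_{k,b}^*$ with $k\in J$. We write $k$ for the set $\{k\}$.

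Call $h>0$ \emph{non-resonant} if no two distinct eigenvalues of any one $\Fc_k$ differ by a rational multiple of $2\pi\ii/h$. This excludes countably many values. For non-resonant $h$ and every $n\ge1$, Hermite interpolation shows that $\Fc_k$ is a real polynomial in $e^{nh\Fc_k}$. The polynomial vanishes at $1$, since $\Fc_k^*(I)=0$.

Fix a non-resonant $h$, as large as desired. Let $u^J$ be the law that draws a mode uniformly from $J$, independently at each of the times $0,h,2h,\dots$. Its mean evolution over one step is $\Phi_J:=|J|^{-1}\sum_{k\in J}e^{h\Fc_k}$. The following lemma, proved in the Appendix, says that $\Oc_J$ consists of the observables that can be estimated without bias from the record.

\begin{lemma}\label{lem:obs}
\emph{(i)} If $u$ takes its values in $J$, then $M^u(\xi)\in\Oc_J$ for all bounded $\xi$.

\emph{(ii)} There is a multiple $T\ge d^2h$ of $h$ such that, for every $J$, each $X\in\Oc_J$ equals $M^{u^J}(f)$ for a bounded function $f$ of the record and the modes on $(0,T]$.
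\end{lemma}

\begin{definition}
A $J$-invariant subspace $G$ is \emph{$J$-certifiable} if there is $X\in\Oc_J$ such that
\[
Xv=v\quad\text{for } v\in G,\qquad Xv=0\quad\text{for } v\in\Inv_J(G^\perp).
\]
We call $X$ a \emph{certificate}.
\end{definition}
A certificate separates the states on $G$ from the states that can never reach $G$ under the modes of $J$. Finding one amounts to solving a linear system.

\section{Stabilization by hysteresis on the measurement record}\label{sec:law}

In this section the counters are arbitrary.

\subsection{Design of the switching law}

We make two hypotheses.
\begin{itemize}
\item[\textbf{H1}:] For each $i\in[r]$, a nonzero subspace $G_i\subset\H_S$ is $J_i$-certifiable, with certificate $X_i$.
\item[\textbf{H2}:] $\Inv_{[m]}\big((G_1+\dots+G_r)^\perp\big)=\{0\}$.
\end{itemize}
By Lemma~\ref{lem:obs}, choose bounded functions $f_i$ with $M^{u^{J_i}}(f_i)=X_i$.

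\begin{definition}[Switching law $\sigma$]
Fix a threshold $\ell>0$. The law runs in successive rounds, each with two phases.
\begin{enumerate}
\item \emph{Exploration.} Draw $l$ uniformly from $\{0,\dots,d^2-1\}$ and apply $u^{[m]}$ for a time $lh$.
\item \emph{Test.} Draw $i$ uniformly from $[r]$ and apply $u^{J_i}$ in blocks of length $T$. Let $z_j$ be the value of $f_i-\frac12$ on the modes and record increments of the $j$-th block, and let $S_n:=z_1+\dots+z_n$. The round ends after block $\nu:=\inf\{n:S_n\le-\ell\}$. If $\nu=\infty$, it never ends.
\end{enumerate}
\end{definition}
Switches occur only at multiples of $h$. The score $S_n$ drifts upward on $G_i$ and downward on $\Inv_{J_i}(G_i^\perp)$, and the gap between $0$ and $-\ell$ provides the hysteresis.

\subsection{Stability analysis}

\begin{lemma}\label{lem:test}
Assume \emph{\textbf{H1}}. There are $\lambda>0$ and $\kappa\in(0,1)$ with the following property. Consider a test with index $i$ and threshold $\ell$, started at time $0$ from any state $\rho$, and write $\Pi:=\Pi_{G_i}$, $\Pi^\perp:=I-\Pi$. Then, for all $n\ge0$,
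\begin{align}
\E_\rho\big[\id_{\{\nu>n\}}\Tr(\Pi^\perp\rho_{nT})\big]&\le e^{\lambda\ell}\kappa^n,\label{eq:a}\\
\P_\rho(\nu=n)&\le4e^{\lambda\ell}\kappa^{\lfloor n/2\rfloor},\label{eq:b}\\
\P_\rho(\nu=\infty)&\ge\Tr(\Pi\rho)-3e^{-\lambda\ell/2}.\label{eq:c}
\end{align}
\end{lemma}

\begin{proof}
We drop the index $i$ and let $u^J$ run forever, which does not affect these quantities. The proof has three steps: a contraction over one block, its iteration, and a bound on false alarms.

\smallskip\noindent\emph{Step 1.} We show that for every small $\lambda>0$ there is $\kappa<1$ such that
\begin{align}
\E_\rho\big[e^{\lambda z_1}\Tr(\Pi^\perp\rho_T)\big]&\le\kappa\,\Tr(\Pi^\perp\rho)&&\text{for all }\rho,\label{eq:one}\\
\E_\rho\big[e^{-\lambda z_1}\big]&\le\kappa&&\text{for $\rho$ on $G$}.\label{eq:two}
\end{align}
For a bounded function $\xi$ of the first block, set $B(\xi):=\E_\Q[\xi\,\Lambda_T^*(\Pi^\perp)]$, so that $\Tr(B(\xi)\rho)=\E_\rho[\xi\,\Tr(\Pi^\perp\rho_T)]$. The map $B$ is positive, and $B(1)\le\Pi^\perp$ because $G$ is invariant. Hence every $B(\xi)$ vanishes on $G$. Put
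\[
\Delta:=\Pi^\perp-B(1)=(\Phi_J^*)^{T/h}(\Pi)-\Pi\ge0 .
\]
Let $v\in G^\perp$ be a unit vector with $\Delta v=0$. The sequence $(\Phi_J^*)^n(\Pi)$ increases and $T/h\ge d^2$, so Lemma~\ref{lem:inv}(i) gives $v\in\Inv_J(G^\perp)$. The trajectory started at $v$ therefore stays on $G^\perp$, and
\[
\langle v,B(z_1)v\rangle=\langle v,Xv\rangle-\tfrac12=-\tfrac12 .
\]
By compactness of the unit sphere of $G^\perp$, there are $\mu,c>0$ with $\mu\Delta-B(z_1)\ge c\,\Pi^\perp$.

Let $\beta\ge1$ bound $|z_1|$. For $\lambda\le\min(1/\mu,1/\beta)$, the inequality $e^x\le1+x+x^2$ on $[-1,1]$ yields
\[
B(e^{\lambda z_1})\le\Pi^\perp-\Delta+\lambda B(z_1)+\lambda^2\beta^2\Pi^\perp\le(1-c\lambda+\lambda^2\beta^2)\Pi^\perp .
\]
For $\rho$ on $G$ we have $\E_\rho[z_1]=\frac12$, so $\E_\rho[e^{-\lambda z_1}]\le1-\lambda/2+\lambda^2\beta^2$. This proves~\eqref{eq:one} and~\eqref{eq:two}. We fix $\lambda$ and $\kappa$ that work for all $i$.

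\smallskip\noindent\emph{Step 2.} Iterating~\eqref{eq:one} gives $\E_\rho[e^{\lambda S_n}\Tr(\Pi^\perp\rho_{nT})]\le\kappa^n$. Since $S_n>-\ell$ on $\{\nu>n\}$, we obtain~\eqref{eq:a}.

Iterating~\eqref{eq:two} gives $\P_\rho(S_n<0)\le\kappa^n$ for $\rho$ on $G$. Every state satisfies $\rho\le2\Pi\rho\Pi+2\Pi^\perp\rho\Pi^\perp$, so by linearity
\[
\P_\rho(S_n<0)\le2\kappa^n+2\Tr(\Pi^\perp\rho)\qquad\text{for all }\rho .
\]
Let $n\ge1$ and $j:=\lfloor n/2\rfloor$. On $\{\nu=n\}$ we have $\nu>j$ and $S_n-S_j<0$. Conditioning at time $jT$ and using~\eqref{eq:a}, we get $\P_\rho(\nu=n)\le2\kappa^{n-j}+2e^{\lambda\ell}\kappa^j$. This proves~\eqref{eq:b}.

\smallskip\noindent\emph{Step 3.} For $\rho$ on $G$, the process $e^{-\lambda S_n}$ is a supermartingale, so $\P_\rho(\nu<\infty)\le e^{-\lambda\ell}$. Thus $F:=M(\id_{\{\nu<\infty\}})$ satisfies $0\le F\le I$ and $\Pi F\Pi\le e^{-\lambda\ell}\Pi$. For any state $\rho$, the triangle inequality in the Hilbert--Schmidt norm gives
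\[
\sqrt{\Tr(F\rho)}\le\|F^{1/2}\Pi\rho^{1/2}\|_{HS}+\|F^{1/2}\Pi^\perp\rho^{1/2}\|_{HS}\le e^{-\lambda\ell/2}+\sqrt{\Tr(\Pi^\perp\rho)} .
\]
Squaring gives~\eqref{eq:c}.
\end{proof}

\begin{theorem}\label{thm:law}
Assume \emph{\textbf{H1}} and \emph{\textbf{H2}}, and let $h$ be non-resonant. For every sufficiently large $\ell$ there are $C,\gamma>0$ such that the following holds under $\sigma$, for every initial state $\rho$.
\begin{enumerate}[\upshape(i)]
\item The error decays exponentially, in mean and almost surely:
\begin{equation}\label{eq:GES}
\E_\rho[\err(\rho_t)]\le Ce^{-\gamma t}\quad\text{for all }t\ge0,\qquad\limsup_{t\to\infty}\frac1t\log\err(\rho_t)\le-\gamma\quad\text{a.s.}
\end{equation}
\item Almost surely some round never ends, and its starting time $\theta_*$ satisfies $\E_\rho[e^{\gamma\theta_*}]\le C$. If every $J_i$ is a singleton, there is no switch after time $\theta_*+d^2h$.
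\end{enumerate}
The same law keeps these properties, with other constants, under all sufficiently small perturbations of the Hamiltonians and noise operators for which each $G_i$ remains $J_i$-invariant.
\end{theorem}

\begin{proof}
By \textbf{H2} and Lemma~\ref{lem:inv}(i), there is $\delta\in(0,1)$ such that
\begin{equation}\label{eq:explore}
\frac1{rd^2}\sum_{l=0}^{d^2-1}(\Phi_{[m]}^*)^l\Big(\sum_{i=1}^r\Pi_{G_i}\Big)>\delta I .
\end{equation}
So at the start of a test, the expected weight of the tested subspace exceeds $\delta$, whatever the state at the start of the round. Take $\ell$ with $3e^{-\lambda\ell/2}\le\delta/2$, and let $R\le\infty$ be the duration of the first round. Then~\eqref{eq:c} gives $\P_\rho(R=\infty)\ge\delta/2$, and~\eqref{eq:b} shows that $\P_\rho(t<R<\infty)$ decays exponentially, uniformly in $\rho$. During a test, $\err(\rho_t)$ is at most $\Tr(\Pi^\perp\rho_t)$, which is a supermartingale. Using~\eqref{eq:a} as well, we find $\gamma,C_1>0$ such that, for all $\rho$ and $t$,
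\[
\E_\rho\big[e^{\gamma R}\id_{\{R<\infty\}}\big]\le1-\delta/4,\qquad\E_\rho\big[\id_{\{R>t\}}\err(\rho_t)\big]\le C_1e^{-\gamma t}.
\]

Let $0=\theta_0\le\theta_1\le\cdots\le\infty$ be the starting times of the rounds. The Markov property gives $\E_\rho[e^{\gamma\theta_j}\id_{\{\theta_j<\infty\}}]\le(1-\delta/4)^j$. Summing over $j$ proves (ii), and also
\[
\E_\rho[\err(\rho_t)]=\sum_j\E_\rho\big[\id_{\{\theta_j\le t<\theta_{j+1}\}}\err(\rho_t)\big]\le\frac{4C_1}{\delta}e^{-\gamma t}.
\]
For a test started at time $0$, the maximal inequality and~\eqref{eq:a} give
\[
\P_\rho\Big(\nu>n,\ \sup_{nT\le t\le(n+1)T}\Tr(\Pi^\perp\rho_t)>\kappa^{n/2}\Big)\le e^{\lambda\ell}\kappa^{n/2}.
\]
By the Borel--Cantelli lemma, $\limsup_t t^{-1}\log\err(\rho_t)\le(\log\kappa)/(2T)$ almost surely on $\{\nu=\infty\}$. Applying this to each round, and decreasing $\gamma$ if necessary, proves (i).

The argument used only the invariance of the $G_i$ and the inequalities~\eqref{eq:one}, \eqref{eq:two} and~\eqref{eq:explore}. The solution of~\eqref{eq:linear} depends continuously, in $L^2(\Q)$, on the coefficients. Moreover, $B(e^{\lambda z_1})$ vanishes on $G_i$ as long as $G_i$ is invariant. The three inequalities therefore survive the stated perturbations, with a slightly larger $\kappa<1$.
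\end{proof}

\begin{remark}\label{rem:stability}
Suppose that $G_1=\H_S$, which is automatic for a pure target. If $x:=\err(\rho_0)$ is known, one may precede $\sigma$ by a test with index $1$ and threshold $1/x$. Convergence is unaffected, and~\eqref{eq:c} together with the maximal inequality gives
\[
\P\Big(\sup_{t\ge0}\err(\rho_t)\ge\varepsilon\Big)\le x+3e^{-\lambda/(2x)}+x/\varepsilon .
\]
The target is then also stable in probability, hence globally asymptotically stable in the sense of~\cite{LG}.
\end{remark}

\begin{remark}
The coins can be fixed in advance. By Fubini's theorem, almost every sequence of tosses gives a deterministic law with the almost sure properties of Theorem~\ref{thm:law} for $\rho=I/d$. Lemma~\ref{lem:dom}(i) extends these properties to all initial states.
\end{remark}

\section{Necessary and sufficient conditions}\label{sec:rank}

\subsection{Stabilization with finitely many switches}

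For each mode $k$, define
\begin{gather*}
V_k:=\Inv_k(\H_S),\qquad V_k':=\Inv_k(V_k^\perp),\\
\Zc_k:=\big\{X\in\Oc_k:\ \Fc_k^*(X)=0,\ X\Pi_{V_k'}=0\big\},\qquad U_k:=\bigcap_{X\in\Zc_k}\ker X .
\end{gather*}
Thus $\Zc_k$ consists of the conserved quantities of mode $k$ that can be read from the record and that vanish on the states which never reach $V_k$. The rank condition is
\begin{equation}\label{eq:R}
\Inv_{[m]}(U_1\cap\dots\cap U_m)=\{0\}.\tag{R}
\end{equation}
Equivalently, form all products $XA_1\cdots A_n$ with $0\le n<d$, where $X$ runs over bases of the $\Zc_k$ and each $A_j$ is a noise operator or an operator $K_l$ of any mode. Stacked vertically, these products must have rank $d$.

The first lemma turns $\Zc_k$ into a certifiable subspace. The second shows that, with regular counters, mode $k$ cannot approach the target while keeping weight on $U_k$.

\begin{lemma}\label{lem:sector}
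For every $k$ there is a $k$-certifiable subspace $G_k\subset\H_S$, possibly zero, such that $\Inv_k(G_k^\perp)\subset U_k$.
\end{lemma}

\begin{proof}
We work under the constant law $k$. Let $X_1,\dots,X_s$ be a basis of $\Zc_k$, and write $X_j=M(f_j)$ as in Lemma~\ref{lem:obs}(ii). Let $f_{j,n}$ be the value of $f_j$ on the record increments over $(nT,(n+1)T]$. Define
\[
\xi_j:=\limsup_{n\to\infty}\frac{f_{j,0}+\dots+f_{j,n-1}}n,\qquad\Omega_0:=\{\xi_j\ne0\text{ for some }j\},\qquad E:=M(\id_{\Omega_0}).
\]
Then $0\le E\le I$ and $E\in\Oc_k$. For every initial state, $\E_\rho[f_{j,n}|\Gs_{nT}]=\Tr(X_j\rho_{nT})$, and this is a bounded martingale because $\Fc_k^*(X_j)=0$. The strong law for bounded martingale differences gives
\begin{equation}\label{eq:xi}
\xi_j=\lim_{n\to\infty}\Tr(X_j\rho_{nT})\qquad\P_\rho\text{-a.s.}
\end{equation}
Taking expectations, $X_j=M(\xi_j)$. Hence $\pm X_j\le\|f_j\|_\infty E$, and so $\ker E\subset U_k$. If $\rho$ is on $V_k'$, the right side of~\eqref{eq:xi} is zero. Hence $E$ vanishes on $V_k'$, that is, $\Pi_{V_k'}\le I-E$.

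The event $\Omega_0$ is invariant under the time shift by $T$. By the Markov property and L\'evy's zero-one law,
\begin{equation}\label{eq:levy}
\Tr(E\rho_{nT})=\P_\rho(\Omega_0|\Gs_{nT})\longrightarrow\id_{\Omega_0}\qquad\P_\rho\text{-a.s.}
\end{equation}
In particular $e^{T\Fc_k^*}(E)=E$, and non-resonance gives $\Fc_k^*(E)=0$. Therefore $\ker(I-E)$ is $k$-invariant, and so is $G_k:=V_k\cap\ker(I-E)$. The positive matrix $(I-\Pi_{V_k})+(I-E)$ has kernel $G_k$. Thus, for some $c>0$,
\[
c\,(I-\Pi_{G_k})\le(I-\Pi_{V_k})+(I-E)\le(I-\Pi_{V_k}-\Pi_{V_k'})+2(I-E).
\]
By Lemma~\ref{lem:inv}(ii) and~\eqref{eq:levy}, it follows that $\E_\rho[\id_{\Omega_0}\Tr((I-\Pi_{G_k})\rho_{nT})]\to0$. If $\rho$ is on $\Inv_k(G_k^\perp)$, this expectation equals $\P_\rho(\Omega_0)=\Tr(E\rho)$ for all $n$. Hence $\Inv_k(G_k^\perp)\subset\ker E\subset U_k$, and $E$ is a certificate for $G_k$.
\end{proof}

\begin{lemma}\label{lem:final}
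Suppose that the counters are regular. Under the constant law $k$ and for every positive definite initial state, $\Tr(\Pi_{U_k}\rho_t)\to0$ almost surely on $\{\err(\rho_t)\to0\}$.
\end{lemma}

\begin{proof}
Let $\Omega_1$ be the set of records along which the trajectory started at $I/d$ has error tending to zero. If $\rho>0$, then $c\Lambda_t(I)\le\Lambda_t(\rho)\le\Lambda_t(I)$ for some $c>0$. So $\Omega_1$ is also the event of convergence for the trajectory started at $\rho$.

Let $E:=M(\id_{\Omega_1})$, which lies in $\Oc_k$. If $\rho>0$, then $\rho_t>0$ by Lemma~\ref{lem:dom}(ii), and the Markov property gives
\[
\P_\rho(\Omega_1|\Gs_t)=\P_{\rho_t}(\Omega_1)=\Tr(E\rho_t).
\]
Taking expectations for all $\rho>0$ shows that $\Fc_k^*(E)=0$.

Next let $\rho'$ be a state on $V_k'$. By Lemma~\ref{lem:dom}(i) and Lemma~\ref{lem:inv}(iii), its trajectory satisfies $\Tr(\Pi_{V_k}\rho'_t)\to1$ $\P_{\rho'}$-almost surely on $\Omega_1$. But this trajectory stays on $V_k'$. Hence $\P_{\rho'}(\Omega_1)=0$, and $E$ vanishes on $V_k'$.

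We have shown that $E\in\Zc_k$, so $\Pi_{U_k}\le I-E$. For $\rho>0$, L\'evy's zero-one law gives $\Tr(E\rho_t)\to1$ on $\Omega_1$, and the claim follows.
\end{proof}

We can now state the main criterion.

\begin{theorem}\label{thm:finite}
Suppose that the counters are regular. The following are equivalent.
\begin{enumerate}[\upshape(i)]
\item $\H_S$ is stabilizable with finitely many switches.
\item The rank condition~\eqref{eq:R} holds.
\item For every $\tau>0$ there is a law with dwell time $\tau$, independent of the initial state, which satisfies~\eqref{eq:GES} and whose last switching time has a finite exponential moment.
\end{enumerate}
The implications \emph{(ii)}$\Rightarrow$\emph{(iii)}$\Rightarrow$\emph{(i)} hold for arbitrary counters. For rational data, \eqref{eq:R} can be checked in polynomial time.
\end{theorem}

\begin{proof}
(ii)$\Rightarrow$(iii). Take the subspaces $G_k$ of Lemma~\ref{lem:sector}. An $[m]$-invariant subspace orthogonal to all of them lies in each $\Inv_k(G_k^\perp)\subset U_k$, so it is zero. The nonzero $G_k$, with $J_k=\{k\}$, therefore satisfy \textbf{H1} and \textbf{H2}. Apply Theorem~\ref{thm:law} with $h\ge\tau$. The implication (iii)$\Rightarrow$(i) is immediate.

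(i)$\Rightarrow$(ii). Let $U$ be the left side of~\eqref{eq:R}, and let $u$ be a stabilizing law for $\rho=I/d$ with finitely many switches. For an integer $s$ and a mode $k$, let $\Omega_{s,k}$ be the event that $u_t=k$ for all $t>s$. The union of these countably many events has probability one. Let $v$ be the law that follows $u$ until time $s$ and then uses $k$ forever. Since $\rho_s>0$, Lemma~\ref{lem:final} applies to $v$ from time $s$ on. By locality and the inclusion $U\subset U_k$, we get $\Tr(\Pi_U\rho_t)\to0$ $\P^u_\rho$-almost surely on $\Omega_{s,k}$. Hence this convergence holds almost surely. But $\Tr(\Pi_U\rho_t)$ is a bounded submartingale starting at $(\dim U)/d$, so $U=\{0\}$.

It remains to bound the complexity. The space $\Inv_J(V)^\perp$ is the smallest subspace that contains $V^\perp$ and is invariant under the adjoints of the $K_k$ and of the noise operators, for $k\in J$. The space $\Oc_J$ is a closure of the same kind, in dimension $d^2$. Such a closure has a basis obtained by applying words, shorter than the ambient dimension, to the initial vectors. This basis has polynomial bit size, and successive rank tests find it. Condition~\eqref{eq:R} involves such closures and linear systems nested to a fixed depth.
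\end{proof}

\begin{remark}\label{rem:eff}
Replace $C$ by $\sqrt\eta\,C$ and $\Dc$ by $\eta\Dc+\theta\,\mathrm{id}$, with $0<\eta\le1$ and $\theta\ge0$, and treat the undetected parts as unmonitored noise. This changes neither $\Fc_k$ nor $\Oc_J$. So~\eqref{eq:R} does not depend on the positive detection efficiencies or on the dark count rates. For ideal counters, \eqref{eq:R} holds exactly when the target is stabilizable with finitely many switches after dark counts have been added to every counter.
\end{remark}

\begin{remark}
Take a qubit with target $\C\ket0$, homodyne operator $\sigma_z$ in both modes, $H_1=0$ and $H_2=\sigma_y$. Then $\Zc_1=\R\kb00$ and $\Zc_2=\{0\}$, so $U_1\cap U_2=\C\ket1$ and~\eqref{eq:R} holds. The descent hypothesis of~\cite{LG} fails already in this example, because $\Tr(\Pi_{\H_R}\Fc_k(\kb11))=0$ for both modes.
\end{remark}

\subsection{Stabilization of a pure state with a dwell time}

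A law with a dwell time may switch forever, so several modes can share the work of certifying the target.

\begin{theorem}\label{thm:dwell}
Suppose that the counters are regular and that $\H_S=\C\psi$ for a unit vector $\psi$. Let $J$ be the set of modes that leave $\H_S$ invariant. The following are equivalent.
\begin{enumerate}[\upshape(i)]
\item $\H_S$ is stabilizable with a dwell time.
\item $J\ne\emptyset$, $\H_S$ is $J$-certifiable, and $\Inv_{[m]}(\H_R)=\{0\}$.
\item For every $\tau>0$ there is a law with dwell time $\tau$, independent of the initial state, which satisfies~\eqref{eq:GES}.
\end{enumerate}
The implications \emph{(ii)}$\Rightarrow$\emph{(iii)}$\Rightarrow$\emph{(i)} hold for arbitrary counters. For rational data, \emph{(ii)} can be checked in polynomial time.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:law} with $r=1$ gives (ii)$\Rightarrow$(iii), and (iii)$\Rightarrow$(i) is immediate. The complexity bound is obtained as above. Assume (i), and let $u$ be a stabilizing law for $\rho=I/d$ with dwell time $\tau$. The weight of $\Inv_{[m]}(\H_R)$ is a bounded submartingale that tends to zero, so this subspace is zero. The rest takes two steps.

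\smallskip\noindent\emph{Step 1: eventually only modes of $J$ are used.} Let $k\notin J$. The analytic function $s\mapsto\err(e^{s\Fc_k}(\psi\psi^*))$ is not identically zero, so it is positive at some $s\in(0,\tau)$. Since the target is one-dimensional, a state with small error is close to $\psi\psi^*$. Hence there is $\varepsilon>0$ such that $\err(\rho)\le\varepsilon$ implies $\err(e^{s\Fc_k}(\rho))\ge2\varepsilon$. Consequently, whenever mode $k$ is switched on, the conditional probability that the error exceeds $\varepsilon$, either at that moment or a time $s$ later, is at least $\varepsilon$. Since $\err(\rho_t)\to0$, the conditional Borel--Cantelli lemma shows that $k$ is switched on finitely often. It cannot stay on forever, by locality and Lemma~\ref{lem:inv}(iii), because $\Inv_k(\H_S)=\{0\}$. This proves the claim, and shows that $J\ne\emptyset$.

\smallskip\noindent\emph{Step 2: construction of a certificate.} Choose $t_0$ such that, with positive probability, $u$ uses only modes of $J$ after $t_0$. Let $v$ follow $u$, except that it moves permanently to a fixed mode of $J$ as soon as $u$ would use a mode outside $J$ after $t_0$. By locality, $\rho_t\to\psi\psi^*$ with positive probability under $v$.

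Fix $\varepsilon>0$. By L\'evy's zero-one law and Lemma~\ref{lem:dom}(ii), there are a time $t\ge t_0$ and a history up to $t$ with three properties: the current state $\hat\rho$ is positive definite, $\|\hat\rho-\psi\psi^*\|_1\le\varepsilon$, and the conditional probability of convergence is at least $1-\varepsilon$. The continuation $v'$ of $v$ after this history takes its values in $J$. Let $\Omega_2$ be the event that the trajectory started at $\hat\rho$ converges to the target under $v'$, and put $E_\varepsilon:=M^{v'}(\id_{\Omega_2})$. Then
\[
E_\varepsilon\in\Oc_J,\qquad0\le E_\varepsilon\le I,\qquad\langle\psi,E_\varepsilon\psi\rangle\ge1-2\varepsilon .
\]
Under $v'$, a trajectory started on $\Inv_J(\H_R)$ has error $1$ forever. By Lemma~\ref{lem:dom}(i), $\Omega_2$ has probability zero for such an initial state. So $E_\varepsilon$ vanishes on $\Inv_J(\H_R)$. Any limit point $E$ of $E_\varepsilon$ as $\varepsilon\to0$ satisfies $E\le I$ and $\langle\psi,E\psi\rangle=1$. Hence $E\psi=\psi$, and $E$ is a certificate.
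\end{proof}

\begin{remark}
The two criteria differ. On $\C^3$ with target $\C\ket0$, let mode $k\in\{1,2\}$ consist of the homodyne operator $\kb kk$, and let mode $3$ consist of the Hamiltonian $\kb01+\kb10+\kb12+\kb21$. All $\Zc_k$ are zero, so finitely many switches do not suffice. On the other hand $\kb00\in\Oc_{\{1,2\}}$, and Theorem~\ref{thm:dwell} gives exponential stabilization with any dwell time.
\end{remark}

\section{Undecidability of the remaining problems}\label{sec:undec}

If every mode leaves $\H_S$ invariant, then $\H_S$ is stabilizable if and only if $\Inv_{[m]}(\H_R)=\{0\}$. Necessity follows from the submartingale argument above, and sufficiency from Theorem~\ref{thm:law} with the certificate $I$. We now show that a single non-invariant mode makes the problem undecidable.

A family of square matrices is \emph{mortal} if some product of its members is zero. Mortality is undecidable for $3\times3$ integer matrices~\cite{Pat}, already for families of seven such matrices~\cite{HHH}.

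\subsection{Construction of the systems}

Let $\sA_1,\dots,\sA_7$ be $3\times3$ integer matrices. For a word $w=w_1\cdots w_n$, put $\sA_w:=\sA_{w_n}\cdots\sA_{w_1}$. Let $\X:=\C\oplus\C^{3\times3}\cong\C^{10}$, with the Euclidean norm, and define
\[
\tilde\sA_i(x_0,x_1):=(x_0,\sA_ix_1),\qquad\phi_w:=\tfrac12(1,\sA_w),\qquad g:=(1,0).
\]
The empty word gives the unit vector $\phi:=\frac12(1,I_3)$. A nonzero integer matrix has norm at least one, so
\begin{equation}\label{eq:gap}
\sA_w=0\ \Rightarrow\ \phi_w=g/2,\qquad\qquad\sA_w\ne0\ \Rightarrow\ |\langle g,\phi_w\rangle|^2\le\tfrac12|\phi_w|^2 .
\end{equation}
Choose a rational $c>0$ with $c\|\tilde\sA_i\|<1$ for all $i$. Diagonalizing the rational positive definite form $I-c^2\tilde\sA_i^*\tilde\sA_i$ by rational congruence, and writing each coefficient as a sum of four rational squares, one computes rational $40\times10$ matrices $\sB_i$ such that $c^2\tilde\sA_i^*\tilde\sA_i+\sB_i^*\sB_i=I$.

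Let $\H^0:=\X_1\oplus\X_2\oplus\X_3\oplus\W$, where the $\X_j$ are copies of $\X$ and $\W=\C^{40}$ has basis $e_1,\dots,e_{40}$. Write $x^{(j)}$ for the copy of $x\in\X$ in $\X_j$, and put $\psi:=g^{(3)}$. The \emph{blocks} of $\H^0$ are $\X_1,\X_2,\X_3$ and the lines $\C e_j$. We define fifty \emph{transitions}, each of which vanishes outside one block, called its source:
\[
\begin{array}{lll}
\mathsf{load}_j: & e_j\mapsto\phi^{(1)}, & j\in[40],\\[2pt]
\mathsf{step}_i: & x^{(1)}\mapsto c\,(\tilde\sA_ix)^{(2)}+\sB_ix\in\X_2\oplus\W,\quad & i\in[7],\\[2pt]
\mathsf{back}: & x^{(2)}\mapsto x^{(1)}, &\\[2pt]
\mathsf{store}: & x^{(1)}\mapsto x^{(3)}, &\\[2pt]
\mathsf{reset}: & x^{(3)}\mapsto(x,0)\in\C^{10}\oplus\C^{30}=\W. &
\end{array}
\]
Number them $\sT_1,\dots,\sT_{50}$, and let $P_k$ be the projection on the source of $\sT_k$. Then $\sT_k^*\sT_k=P_k$ and $P_k\sT_k=0$. Every transition except $\mathsf{reset}$ annihilates $\psi$.

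We build four systems with rational data. Operators that are not mentioned are zero.
\begin{itemize}
\item[$\Sigma_1$:] The space is $\H^0$, so $d=70$, and the target is $\C\psi$. Mode $k$ has the unmonitored operator $\sT_k$.
\item[$\Sigma_2$:] The space is $\H^0\otimes\ket0\oplus\bigoplus_kP_k\H^0\otimes\ket k\subset\H^0\otimes\C^{51}$, so $d=210$, and the target is $\C\psi\otimes\ket0$. All modes have the same fifty unmonitored operators $L_k:=\sT_k\otimes\kb0k$. Mode $k$ has the Hamiltonian $H_k:=P_k\otimes(\kb k0+\kb0k)$, and an additional idle mode has Hamiltonian zero.
\item[$\Sigma_3$:] The space is $\H^0\otimes\C^2$, so $d=140$, and the target is $\psi\otimes\C^2$. We call the second factor the flag. Each mode has one unmonitored operator. These are $\sT_k\otimes I$ for $\sT_k\ne\mathsf{reset}$, the operator $\mathsf{reset}\otimes\kb11$, and the operators $I\otimes\kb10$ and $I\otimes\kb01$, which raise and lower the flag.
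\item[$\Sigma_4$:] This is $\Sigma_1$ with each $\sT_k$ observed by an ideal counter, $\Dc_k(\rho)=\sT_k\rho\sT_k^*$.
\end{itemize}
In each system, the target is invariant under every mode except the one attached to $\mathsf{reset}$. The systems $\Sigma_1,\Sigma_2,\Sigma_3$ have no counters, so they are regular. In $\Sigma_2$ and $\Sigma_3$ we identify $\H^0$ with $\H^0\otimes\ket0$.

\subsection{Analysis of the reduction}

Interrupting or overlapping transitions produces only mixtures of the vectors $\phi_w$ on the blocks $\X_j$, never superpositions of them. This is the content of the first lemma.

\begin{lemma}\label{lem:no}
Suppose that the family $(\sA_i)$ is not mortal and that $\rho_0$ is on $\W$. In each of the four systems and under every law, almost surely $\err(\rho_t)\ge\frac12$ for all $t$. In $\Sigma_2$ this remains true for every Hamiltonian $\sum_kv_k(t)H_k$ with real, locally integrable $v_k$.
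\end{lemma}

\begin{proof}
We regard each system as acting on $\H^0\otimes\C^n$, with $n\in\{1,2,51\}$. For $\Sigma_2$ this is harmless, since its space is invariant under all its operators and their adjoints. Let $\Kc_0$ be the closed convex cone generated by the matrices $\phi_w\phi_w^*\otimes\varsigma$, over all words $w$ and all $\varsigma\ge0$. Let $\Kc$ be the closed convex cone of positive semidefinite matrices whose diagonal blocks at $\X_j\otimes\C^n$, $j=1,2,3$, belong to $\Kc_0$. Then $\rho_0\in\Kc$.

The map $\rho\mapsto Z\rho Z^*$ preserves $\Kc$ in two cases.
\begin{enumerate}[(a)]
\item $Z=\sum_PP\otimes\sa_P$, where $P$ runs over the block projections. On each diagonal block, only the factor $\varsigma$ changes.
\item $Z=\sT_k\otimes\sa$. A $\mathsf{load}$ produces a matrix $\phi\phi^*\otimes\varsigma$. On the block $\X_2$, $\mathsf{step}_i$ replaces $\phi_w$ by $c\,\phi_{wi}$. The transitions $\mathsf{back}$ and $\mathsf{store}$ move a block, and the output of $\mathsf{reset}$ is on $\W\otimes\C^n$.
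\end{enumerate}
Every noise operator is of type (a) or (b). The operators $K_k$ are of type (a), and so are their time-ordered exponentials, also for the Hamiltonian $\sum_kv_k(t)H_k$. Between clicks, \eqref{eq:linear} is, up to a positive scalar factor, the flow of $\dot\rho=K\rho+\rho K^*+\sum L\rho L^*$, with the sum taken over the unmonitored operators. Each term of its Dyson series preserves $\Kc$, and so does each click. Thus $\rho_t\in\Kc$. By~\eqref{eq:gap}, the weight of $\psi\otimes\C^n$ is at most half the weight of $\X_3\otimes\C^n$.
\end{proof}

In the mortal case, weight in $\W$ can be converted into $\psi$. Wrong weight in $\X_3$ can only be removed by $\mathsf{reset}$, which also removes $\psi$. To converge at all times, we reset fractions that tend to zero and have a divergent sum.

\begin{lemma}\label{lem:yes}
Suppose that the family $(\sA_i)$ is mortal, and let $\tau>0$. Each of $\Sigma_1,\Sigma_2,\Sigma_3$ has a deterministic switching signal under which $\err(\rho_t)\to0$ for all initial states. In $\Sigma_3$ the signal can be given dwell time $\tau$. The system $\Sigma_4$ has a law with dwell time $\tau$ under which, for every initial state, the trajectory almost surely reaches $\psi\psi^*$ in finite time and stays there without further switches.
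\end{lemma}

\begin{proof}
Let $\sA_w=0$, with $w=w_1\cdots w_n$. A \emph{pass} is the sequence of transitions
\[
\mathsf{load}_1,\dots,\mathsf{load}_{40},\ \mathsf{step}_{w_1},\mathsf{back},\ \dots,\ \mathsf{step}_{w_n},\mathsf{back},\ \mathsf{store}.
\]
Steps 1--3 treat $\Sigma_1,\Sigma_2,\Sigma_3$ together, and Step 4 treats $\Sigma_4$.

\smallskip\noindent\emph{Step 1: long holds.} Call a finite signal \emph{safe} if it avoids the reset mode and holds each mode for a time at least $\tau$. The error does not increase along a safe signal. Let $\mathfrak S$ be the closure of the set of channels of safe signals. It is a compact semigroup.

The semigroup $\mathfrak S$ contains a channel $\Gamma_0$ that sends all states to states on $\H^0$ and fixes the latter. In $\Sigma_1$ this is the identity. In $\Sigma_2$ and $\Sigma_3$ it is the limit of long holds of the idle mode and of the lowering mode, respectively. For $\sT_k\ne\mathsf{reset}$, the semigroup also contains a channel that acts on states on $\H^0$ as
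\[
\Gamma_k(\rho):=\sT_k\rho\sT_k^*+(I-P_k)\rho(I-P_k).
\]
In $\Sigma_1$ and $\Sigma_3$ this follows from
\begin{equation}\label{eq:hold}
e^{s\Fc_k}(\rho)=e^{-sP_k/2}\rho\,e^{-sP_k/2}+(1-e^{-s})\sT_k\rho\sT_k^* .
\end{equation}
In $\Sigma_2$, the operator $K_k$ vanishes on $(I-P_k)\H^0$. On $P_k\H^0\otimes\mathrm{span}(\ket0,\ket k)$ it acts as $I\otimes\mathsf k$, where $\mathsf k:=\left(\begin{smallmatrix}0&-\ii\\-\ii&-1/2\end{smallmatrix}\right)$. Put $\chi_s:=e^{s\mathsf k}\ket0$. Starting from $\H^0$, only $L_k$ can act, and at most once. So for $\rho$ on $\H^0$,
\begin{equation}\label{eq:hold2}
e^{s\Fc_k}(\rho)=e^{sK_k}\rho\,e^{sK_k^*}+(1-|\chi_s|^2)\sT_k\rho\sT_k^* .
\end{equation}
The eigenvalues of $\mathsf k$ have real part $-1/4$, so this tends to $\Gamma_k(\rho)$.

Let $\Theta$ be the composition of the $\Gamma_k$ along a pass. It fixes the states on $\X_3$ and removes the coherences between $\X_3$ and $\W$. By~\eqref{eq:gap}, it sends a state on $\W$ to $\frac14c^{2n}\psi\psi^*$ plus a positive matrix supported on $\W$. Moreover, $\Gamma_{\mathsf{store}}\Gamma_{\mathsf{back}}\Gamma_0$ sends every state to a state on $\X_3\oplus\W$. Therefore the limit
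\[
\Psi:=\lim_{j\to\infty}\Theta^j\,\Gamma_{\mathsf{store}}\Gamma_{\mathsf{back}}\Gamma_0
\]
exists and belongs to $\mathfrak S$. It sends every state to a state on $\X_3$, fixes the states on $\X_3$, and sends the states on $\W$ to $\psi\psi^*$.

\smallskip\noindent\emph{Step 2: partial resets.} For each small $\delta>0$ we construct a finite signal, the \emph{$\delta$-pulse}, with two properties. First, its channel $\mathcal R_\delta$ satisfies
\begin{equation}\label{eq:pulse}
\Gamma_0\mathcal R_\delta(\rho)=(1-\delta)\rho+\delta\,\mathsf{reset}\,\rho\,\mathsf{reset}^*\qquad\text{for $\rho$ on $\X_3$}.
\end{equation}
Second, from any state, the error increases during the pulse by at most $\omega(\delta)$, where $\omega(\delta)\to0$ as $\delta\to0$.

In $\Sigma_1$ and $\Sigma_2$, hold the reset mode for a short time $s$. By~\eqref{eq:hold} and~\eqref{eq:hold2}, which also hold for this mode, we obtain~\eqref{eq:pulse} with $\delta=1-e^{-s}$ and with $\delta=1-|\langle0|\chi_s\rangle|^2=s^2+O(s^3)$, respectively. The error changes by $O(s)$.

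In $\Sigma_3$, raise the flag for a time $\tau$, lower it for a time $s\ge\tau$, and then hold the reset mode for a time $\tau$. This gives~\eqref{eq:pulse} with $\delta=(1-e^{-\tau})^2e^{-s}$. The flag modes do not change the error. The reset mode affects only the weight with flag $1$, which is at most $e^{-s}$.

In all three cases, $\Psi\mathcal R_\delta(\rho)=(1-\delta)\rho+\delta\,\psi\psi^*$ for $\rho$ on $\X_3$.

\smallskip\noindent\emph{Step 3: the stabilizing signal.} For each $j$, choose a nonempty safe signal whose channel $\Psi_j$ satisfies $\|\Psi_j(\rho)-\Psi(\rho)\|_1\le2^{-j}$ for all states $\rho$. Starting from a large $j$, apply $\Psi_j$, then the $1/j$-pulse, then $\Psi_{j+1}$, then the $1/(j+1)$-pulse, and so on. Let $x_j$ be the error just after $\Psi_j$. At that moment the state is within $2^{-j}$ of a state on $\X_3$, so Step 2 gives
\[
x_{j+1}\le(1-1/j)\,x_j+3\cdot2^{-j}.
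\]
Thus $(j-1)x_j$ is bounded and $x_j\to0$. Between the ends of $\Psi_j$ and $\Psi_{j+1}$, the error is at most $x_j+\omega(1/j)$. Hence $\err(\rho_t)\to0$. In $\Sigma_3$, every hold lasts at least $\tau$.

\smallskip\noindent\emph{Step 4: the ideal counter.} In $\Sigma_4$, repeat the cycle consisting of $\mathsf{back}$, $\mathsf{store}$, $\mathsf{reset}$ and one pass, holding each mode for a time $\tau$. Put $\alpha:=1-e^{-\tau}$. A hold of mode $k$ started from $\rho$ produces at most one click. The click has probability $\alpha\Tr(P_k\rho)$ and leaves a state proportional to $\sT_k\rho\sT_k^*$.

Call a cycle successful if one of the loads clicks and each of the last $2n+1$ modes clicks. The click of a load prepares $\phi^{(1)}$, so a successful cycle ends exactly in $\psi\psi^*$. The law then stays in mode $\mathsf{store}$ forever.

The mean state during a cycle follows~\eqref{eq:hold}. Hence the mean weight of $\W$ after the first three holds is at least $\alpha^3$, and a load clicks with probability at least $\alpha^4$. The remaining clicks then occur with probability $\alpha^{2n+1}c^{2n}/4$. These bounds do not depend on the state at the start of the cycle, so almost surely some cycle succeeds.
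\end{proof}

\begin{theorem}\label{thm:undec}
Each of the following problems is undecidable for systems with rational data, even when the target is invariant under all modes but one.
\begin{enumerate}[\upshape(i)]
\item Whether a pure state is stabilizable, for systems without measurement in dimension $70$. The same holds in dimension $210$ when only the Hamiltonian depends on the mode.
\item Whether a two-dimensional subspace is stabilizable with a dwell time, for systems without measurement in dimension $140$.
\item Whether a pure state is stabilizable, in any one of the three senses of Definition~\ref{def:stab}, for systems with one ideal counter in dimension $70$.
\end{enumerate}
\end{theorem}

\begin{proof}
The systems $\Sigma_1,\dots,\Sigma_4$ are computable from $\sA_1,\dots,\sA_7$. By Lemma~\ref{lem:yes}, they are stabilizable in the stated senses if the family is mortal. By Lemma~\ref{lem:no}, they are not stabilizable in any sense otherwise.
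\end{proof}

Theorems~\ref{thm:finite}, \ref{thm:dwell} and~\ref{thm:undec} establish Table~\ref{tab}. The systems $\Sigma_1$, $\Sigma_3$ and $\Sigma_4$ have a single noise operator per mode, so they belong to the class considered in~\cite{LG}. The system $\Sigma_2$ also gives a result with no switching constraint.

\begin{corollary}\label{cor:reach}
Consider the equations
\[
\dot\rho=-\ii\Big[\sum_kv_k(t)H_k,\rho\Big]+\sum_j\Big(L_j\rho L_j^*-\tfrac12L_j^*L_j\rho-\tfrac12\rho L_j^*L_j\Big)
\]
on $\C^{210}$, with rational $H_k$ and $L_j$, a rational initial state and a rational unit vector $\psi$. Let $F^*$ be the supremum of $\langle\psi,\rho_t\psi\rangle$ over all times and all real, locally integrable controls. No algorithm distinguishes $F^*=1$ from $F^*\le\frac12$. The same is true for piecewise constant controls with values in $[0,1]$. In particular, approximate reachability of a pure state is undecidable.
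\end{corollary}

\begin{proof}
Apply Lemmas~\ref{lem:no} and~\ref{lem:yes} to $\Sigma_2$ with $\rho_0=e_1e_1^*$.
\end{proof}

\section{Conclusion}

For regular counters, stabilizability with finitely many switches is a linear-algebraic property of the generators. It implies exponential stabilizability with any dwell time and an unknown initial state, and it does not depend on the positive detection efficiencies. Pure states under a dwell-time constraint admit a similar test. If the switching is unrestricted, if the dwell-time problem is posed for larger targets, or if arbitrary ideal counters are allowed, no algorithm decides stabilizability.

Several questions remain open. We have not optimized the block length $T$ or the rate $\gamma$. Our regular undecidable systems use unmonitored noise, and our stabilizing signals for them do not give exponential convergence. So the results do not determine whether unrestricted stabilizability is decidable when all noise is observed by perfect homodyne detection, or whether exponential stabilizability is decidable for regular counters.

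\appendix
\section{Appendix}

\paragraph{The observable space}

\begin{proof}[Proof of Lemma~\ref{lem:obs}]
(i) The orthogonal complement of $\Oc_J$ among Hermitian matrices consists of traceless matrices and is invariant under all coefficients of~\eqref{eq:linear}. It is therefore invariant under $\Lambda_t$, which gives $\Lambda_t^*(I)\in\Oc_J$. For $\Gs_t$-measurable $\xi$, it follows that $M^u(\xi)=\E_\Q[\xi\,\Lambda_t^*(I)]\in\Oc_J$. The monotone class theorem extends this to all bounded $\xi$.

(ii) Let $\Mc_n$ be the space of matrices $M^{u^J}(f)$, where $f$ is a bounded function of the record and the modes on $(0,nh]$. These spaces increase, so they equal a fixed space $\Mc\ni I$ for all large $n$. It suffices to show that $\Mc$ is invariant under the maps that define $\Oc_J$.

Fix $k\in J$, and let $\Lambda^k$ solve~\eqref{eq:linear} for the constant law $k$. Let $X=M^{u^J}(f)\in\Mc$, and let $\xi$ be a bounded function of the record on $(0,h]$. Multiply $\xi$ by the indicator that the first mode is $k$, and by $f$ evaluated after time $h$. By independence of increments under $\Q$, the matrix associated with this product is $|J|^{-1}\E_\Q[\xi\Lambda^k_h]^*(X)$. Thus $\Mc$ is invariant under $\E_\Q[\xi\Lambda_h^k]^*$. By approximation, this holds for every square integrable $\xi$.

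The choice $\xi=1$ gives invariance under $e^{h\Fc_k^*}$, hence under its inverse and, by non-resonance, under $\Fc_k^*$. For $0<s\le h$, It\^o's formula gives
\[
\E_\Q[Y^a_s\Lambda^k_h]=\int_0^se^{(h-t)\Fc_k}\,\Cc_{k,a}\,e^{t\Fc_k}\dd t .
\]
Dividing by $s$ and letting $s\to0$ shows that $\Mc$ is invariant under $\Cc_{k,a}^*e^{h\Fc_k^*}$, hence under $\Cc_{k,a}^*$. The choice $\xi=N^b_s-s$ gives invariance under $\Dc_{k,b}^*-\mathrm{id}$ in the same way. Since there are finitely many sets $J$, one value of $T$ serves for all of them.
\end{proof}

\paragraph{Instrumental lemmas}

\begin{lemma}\label{lem:inv}
Let $h$ be non-resonant.
\begin{enumerate}[\upshape(i)]
\item For $B\ge0$, the kernel of $\sum_{n=0}^{d^2-1}(\Phi_J^*)^n(B)$ is $\Inv_J(\ker B)$.
\item If $V$ is $k$-invariant and $V':=\Inv_k(V^\perp)$, then $e^{t\Fc_k^*}(I-\Pi_V-\Pi_{V'})\to0$ as $t\to\infty$.
\item Let $V:=\Inv_k(\H_S)$. Under the constant law $k$ and for every initial state, $\Tr(\Pi_V\rho_t)\to1$ almost surely on $\{\err(\rho_t)\to0\}$.
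\end{enumerate}
\end{lemma}

\begin{proof}
(i) Consider the positive matrices $e^{h\Fc^*_{k_1}}\cdots e^{h\Fc^*_{k_n}}(B)$ with $k_j\in J$ and $n<d^2$. The kernel $U$ in the statement is their common kernel. By a dimension count, their span is invariant under each $e^{h\Fc_k^*}$ with $k\in J$. By non-resonance, it is invariant under each $e^{t\Fc_k^*}$. A state is on $U$ exactly when it is orthogonal to this span, so $U$ is $J$-invariant. Clearly $\Inv_J(\ker B)\subset U\subset\ker B$.

(ii) The matrices $e^{t\Fc_k^*}(\Pi_V)$ increase to a limit $E$, which is fixed by the semigroup and satisfies $\Pi_V\le E\le I$. By (i), $\ker E=V'$. Hence the positive matrix $E-\Pi_V$ has kernel $V\oplus V'$, and it dominates a positive multiple of $I-\Pi_V-\Pi_{V'}$. Finally, $e^{t\Fc_k^*}(E-\Pi_V)\to0$.

(iii) By (i), the matrix $B:=\sum_{n<d^2}e^{nh\Fc_k^*}(\Pi_{\H_R})$ has kernel $V$. For $t\ge s$,
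\[
\Tr(B\rho_t)=\sum_{n<d^2}\E_\rho\big[\err(\rho_{t+nh})\,\big|\,\Gs_t\big]\le d^2\,\E_\rho\Big[\sup_{t'\ge s}\err(\rho_{t'})\,\Big|\,\Gs_t\Big].
\]
Let $t\to\infty$, using martingale convergence, and then let $s\to\infty$. This gives $\Tr(B\rho_t)\to0$ almost surely on $\{\err(\rho_t)\to0\}$.
\end{proof}

\begin{lemma}\label{lem:dom}
Fix a law and states $\rho$ and $\hat\rho>0$. Let $\rho_t$ and $\hat\rho_t$ be the corresponding trajectories, computed from the same record.
\begin{enumerate}[\upshape(i)]
\item We have $\P_\rho\ll\P_{\hat\rho}$, and $\P_\rho$-almost surely there is a finite $C$ such that $\rho_t\le C\hat\rho_t$ for all $t$.
\item If the counters are regular, then $\P_{\hat\rho}$-almost surely $\hat\rho_t>0$ for all $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Choose $c$ with $\rho\le c\hat\rho$. Then $\P_\rho\le c\,\P_{\hat\rho}$ and $\rho_t\le cZ_t\hat\rho_t$, where $Z_t:=\Tr\,\Lambda_t(\hat\rho)/\Tr\,\Lambda_t(\rho)$. The likelihood ratio $Z$ is a nonnegative $\P_\rho$-supermartingale, so its paths are almost surely bounded.

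(ii) Between clicks, the propagator of~\eqref{eq:linear} is the fundamental solution of a linear equation driven by a continuous semimartingale, so it is invertible. An invertible positive map is open, and thus sends positive definite matrices to positive definite matrices. A click applies a map $\Dc_{k,b}$. If $\Dc_{k,b}(I)>0$, this map preserves positive definiteness. If $\Dc_{k,b}(I)=0$, the click has intensity zero.
\end{proof}

\end{document}
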